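# A Short Proof of the Limit Theorem Behind the Generalized Component Test, with a Corrected Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized component test of Gregory, Carroll, Baladandayuthapani & Lahiri (2015) rests on a normal approximation to the average of $p$ squared two-sample $t$-statistics. Their theorem concerns equal means, comparable sample sizes and $p\to\infty$ with $p=o(n^6)$, under mixing, moment and nondegeneracy conditions. This note gives a short proof over that whole range, with no blocking argument and no joint cumulants. A one-step recursion gives normality, and an exponential tilt reduces the centering to three elementary expectations. Seven moments of the observations suffice in place of sixteen, with the moment condition on the $t$-statistics unchanged. The statement needs one correction: with the centering coefficients printed in the authors' manuscript, it holds for $p=o(n^2)$ but can fail for Gaussian data at $p=n^3$. The correct coefficients are derived explicitly.

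**Keywords:** exponential tilting; large $p$; Lindeberg method; strong mixing; Welch statistic

## 1 Introduction

When two populations are compared on thousands of ordered measurements, there are seldom enough subjects to estimate a covariance matrix. One remedy is to studentize each component separately and average the squares. Each square has a bias of order $n^{-1}$, while an average of $p$ weakly dependent squares fluctuates on the scale $p^{-1/2}$. A limit theorem for $p=o(n^6)$ thus needs both a central limit theorem and a formula for the bias with error $O(n^{-3})$.

Throughout, $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ are two independent samples of i.i.d. vectors in $\mathbb R^p$. Their laws may change with $n$. The null hypothesis is in force, so the $j$th components share a mean $\mu_j$. Their variances are $\sigma_{1j}^2$ and $\sigma_{2j}^2$.

Gregory et al. (2015), hereafter GCBL, obtain normality from a big-block-little-block argument. For the bias they expand the reciprocal of the estimated variance to five terms, and evaluate the resulting moments with a table of joint cumulants and the Leonov–Shiryaev formulas. I know of no other proof of their theorem. References to GCBL are to the author manuscript in PubMed Central; I have not consulted its supplement. Moment expansions for the one-sample $t$-statistic are classical (Geary, 1947). Gerlovina & Hubbard (2021) give series for one- and two-sample moments to general order and evaluate them by computer algebra.

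The proof below combines several existing ideas. The recursion is a characteristic-function form of the Lindeberg method as adapted to mixing sequences by Rio (1995); Neumann (2013) treats weakly dependent triangular arrays by a related method. Fuchs, Joffe & Teugels (2001) computed expectations of ratios by writing the reciprocal of the denominator as a Laplace integral. The formulation through exponential tilting appears in Brown, Cohen & de la Peña (2017) and de la Peña, Yao & Zou (2025). Comparing a sample variance with the raw sum of squares is familiar from Efron (1969), and removing the diagonal from a squared mean difference is the device of Bai & Saranadasa (1996) and Chen & Qin (2010). What this note adds is their combination into a short derivation of the two-sample bias, remainder included.

The statistic is defined in Section 2. Section 3 states the theorem and explains the correction, Section 4 concludes, and the proofs are in the Appendix.

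## 2 Test Statistic

Write $\overline X_{nj},\overline Y_{mj}$ for the sample means of component $j$ and $s_{nj}^2,\vartheta_{mj}^2$ for its sample variances. Put

$$
t_{nj}=\frac{\overline X_{nj}-\overline Y_{mj}}{(s_{nj}^2/n+\vartheta_{mj}^2/m)^{1/2}},
\qquad T_n=\frac1p\sum_{j=1}^p t_{nj}^2 .
$$

Where the denominator vanishes, $t_{nj}$ may be given any fixed finite value.

Both usual definitions of the sample variance are covered. Set $\epsilon=0$ for the divisors $n-1,m-1$, and $\epsilon=1$ for the divisors $n,m$. The calculations in the Appendix of GCBL use $\epsilon=1$.

## 3 Main Results

Let $\alpha(r)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $n$, $k$, $A\in\sigma(t_{nj}:j\le k)$ and $B\in\sigma(t_{nj}:j\ge k+r)$. Finitely many values of $n$ may be discarded here and below. The letters $c,C$ denote positive constants free of $n$ and $j$.

**(C.1)** For some $\delta>0$, (i) $\sum_{r\ge1}\alpha(r)^{\delta/(2+\delta)}<\infty$, and (ii) $E|t_{nj}^2|^{2+\delta}\le C$.

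**(C.2)** For each $k\ge0$, $(p-k)^{-1}\sum_{j=1}^{p-k}\operatorname{Cov}(t_{nj}^2,t_{n(j+k)}^2)$ converges to a limit $\gamma(k)$.

**(C.3)** (i) $E|X_{1j}|^7+E|Y_{1j}|^7\le C$, and (ii) $\min(\sigma_{1j}^2,\sigma_{2j}^2)\ge c$.

**Theorem 1.** *Let the two mean vectors be equal, let $c\le m/n\le C$, and let $p\to\infty$ with $p=o(n^6)$. Assume (C.1)–(C.3) and $\tau_\infty^2=\gamma(0)+2\sum_{k\ge1}\gamma(k)>0$. Then*

$$
\sup_{x\in\mathbb R}\left|P(T_n-1<x)-\Phi\left\{\sqrt p\,(x-n^{-1}a_n-n^{-2}b_n)/\tau_\infty\right\}\right|\to0, \tag{1}
$$

*where $a_n=p^{-1}\sum_jc_{nj}$ and $b_n=p^{-1}\sum_jd_{nj}$, and the bounded coefficients $c_{nj},d_{nj}$ are given by (A.5) and (A.6) in the Appendix.*

**Remark 1.** Conditions (C.1) and (C.2) are those of Theorem 1 of GCBL, and (C.3) is weaker than theirs. The remaining requirements make their conventions explicit. Their Lemma 1 assumes equal means and $m\sim n$. Their statement uses $\gamma(0)$ and divides by $\tau_\infty$. Their (C.2) presupposes $p\to\infty$, and their proof uses a single mixing bound for all $n$.

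### 3.1 Technical Details

Blocks are unnecessary because the effect of one new component on the characteristic function is a sum over lags, dominated by the series in (C.1)(i). It is then enough to understand one fixed lag at a time.

For the bias, the normalized denominator is written as $Q-W$. Here $Q$ is a sum of independent squares with $EQ=1$, and $W$ is an off-diagonal quadratic form. An expansion about $1$ is long because $Q-1$ is of order $n^{-1/2}$. But $W$ is of order $n^{-1}$, so an expansion about $Q$ needs only three terms. The random denominator $Q$ is removed by the identity $Q^{-1}=\int_0^\infty e^{-uQ}\,du$, and weighting by $e^{-uQ}$ leaves the observations independent.

### 3.2 Correction to the Centering

Let $\rho=n/m$ and $\tau_{nj}^2=\sigma_{1j}^2+\rho\sigma_{2j}^2$, and let $\mu'_{3j},\eta'_{3j}$ be the two third central moments. Formula (A.5) gives

$$
c_{nj}=\epsilon\,\frac{\sigma_{1j}^2+\rho^2\sigma_{2j}^2}{\tau_{nj}^2}
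+2\,\frac{\sigma_{1j}^4+\rho^3\sigma_{2j}^4}{\tau_{nj}^4}
+2\,\frac{(\mu'_{3j}-\rho^2\eta'_{3j})^2}{\tau_{nj}^6}+O(n^{-1}). \tag{2}
$$

Among other differences, formula (A.3) of GCBL lacks the middle term. For normal data with $m=n$, their coefficient equals $1$.

An exact check is available when the two normal variances are also equal. The second moment of Student's distribution gives

$$
Et_{nj}^2=\frac{n-1+\epsilon}{n-2}=1+\frac{1+\epsilon}{n}+\frac{2(1+\epsilon)}{n^2}+O(n^{-3}).
$$

This agrees with (A.5)–(A.6) to both orders. For $\epsilon=1$ it contradicts the printed coefficient.

Now let $a_n^*,b_n^*$ be the averages of the printed coefficients, which are bounded under (C.3). Since $\sup_x|\Phi(x+s)-\Phi(x)|=2\Phi(|s|/2)-1$, Theorem 1 shows that, under its hypotheses, (1) holds with $a_n^*,b_n^*$ if and only if

$$
\sqrt p\,\{n^{-1}(a_n^*-a_n)+n^{-2}(b_n^*-b_n)\}\to0. \tag{3}
$$

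In particular, the printed statement is true for $p=o(n^2)$.

For a counterexample beyond that range, take $m=n$, $p=n^3$, and independent centered normal components with $\sigma_{1j}^2=1$ and $\sigma_{2j}^2=3$. Then $\alpha(r)=0$. Dropping $\vartheta_{mj}^2$ bounds $t_{nj}^2$ by a constant times an $F_{1,n-1}$ variable, so (C.1) holds with $\delta=1$ for $n\ge8$. Since $t_{nj}^2$ converges in law to $\chi^2_1$, uniform integrability gives (C.2) with $\tau_\infty^2=2$. However, $a_n^*=1$ while $a_n\to5/4+\epsilon$ by (2). The left side of (3) diverges, so with the printed centering the supremum in (1) tends to $1$ under either variance convention.

## 4 Conclusions

With its centering corrected, the theorem of GCBL holds throughout the range $p=o(n^6)$ under the hypotheses of Theorem 1. Apart from textbook facts, the proof imports only Davydov's covariance inequality. Like the original theorem, the result concerns the population centering and scale. No claim is made here about replacing them by estimates.

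## Appendix: Proofs of main results

We use the inequality of Davydov (1968). Let $A$ and $B$ be real or complex random variables, measurable with respect to two $\sigma$-fields whose strong mixing coefficient is at most $\alpha$. If $a,b\in(1,\infty]$ and $1/a+1/b<1$, then

$$
|E(AB)-EA\,EB|\le C\alpha^{1-1/a-1/b}\|A\|_a\|B\|_b. \tag{A.1}
$$

The choices $(a,b)=(2+\delta,2+\delta)$ and $(a,b)=(1+\delta/2,\infty)$ both give the exponent $\theta=\delta/(2+\delta)$.

### Proof 1 (Proof of Theorem 1)

Let $\xi_j=t_{nj}^2-Et_{nj}^2$. Then $\|\xi_j\|_{2+\delta}\le C$, and $|E\xi_j\xi_{j-r}|\le C\alpha(r)^\theta$ for $r\ge1$. Fix $\lambda\in\mathbb R$ and put

$$
e_j=\exp\{\mathrm i\lambda p^{-1/2}(\xi_1+\dots+\xi_j)\},\qquad \psi_j=Ee_j,
$$

with $e_j=1$ for $j\le0$. All error terms below are uniform in $j\le p$.

For each fixed $r\ge0$ and all $j>r$,

$$
E(\xi_j\xi_{j-r}e_{j-r-1})=\psi_{j-1}E(\xi_j\xi_{j-r})+o(1). \tag{A.2}
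$$

To see this, let $\ell=\lceil p^{1/4}\rceil$ and $e^*=e_{j-r-\ell}$. The differences $e_{j-r-1}-e^*$ and $e_{j-1}-e^*$ are bounded by $2$ and have $L^1$ norm $O(\ell/\sqrt p)$, so they tend to zero in $L^{1/\theta}$. Since $\|\xi_j\xi_{j-r}\|_{1+\delta/2}\le C$, Hölder's inequality lets us replace $e_{j-r-1}$ by $e^*$ and $\psi_{j-1}$ by $Ee^*$. The two sides then differ by at most $C\alpha(\ell)^\theta\to0$, by (A.1).

Let $\eta=\min(\delta,1)$. Use $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le C|x|^{2+\eta}$, and in the linear term write $e_{j-1}-1$ as a telescoping sum. Because $E\xi_j=0$, this gives

$$
p(\psi_j-\psi_{j-1})=-\frac{\lambda^2}{2}E(\xi_j^2e_{j-1})
+\mathrm i\lambda\sum_{r=1}^{j-1}E\{\xi_j\sqrt p\,(e_{j-r}-e_{j-r-1})\}+o(1). \tag{A.3}
$$

Since $\sqrt p\,|e_k-e_{k-1}|\le|\lambda\xi_k|$, (A.1) bounds the $r$th summand by $C\alpha(r)^\theta$. Also

$$
\sqrt p\,(e_k-e_{k-1})=\mathrm i\lambda\xi_ke_{k-1}+O(p^{-\eta/2}|\xi_k|^{1+\eta}).
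$$

So for fixed $r$, Hölder's inequality and (A.2) show that the summand is $\mathrm i\lambda\psi_{j-1}E(\xi_j\xi_{j-r})+o(1)$. Apply dominated convergence in $r$ to the supremum over $j$ of these errors, and apply (A.2) with $r=0$ to the first term of (A.3). The result is

$$
\psi_j=\Big(1-\frac{\lambda^2w_j}{2p}\Big)\psi_{j-1}+o(p^{-1}),
\qquad w_j=E\xi_j^2+2\sum_{r=1}^{j-1}E\xi_j\xi_{j-r}.
$$

The $w_j$ are uniformly bounded, so any product of at most $p$ of these factors is bounded. Iterating from $\psi_0=1$ gives

$$
\psi_p=\exp\Big(-\frac{\lambda^2}{2p}\sum_{j=1}^pw_j\Big)+o(1).
$$

By (C.2) and dominated convergence over the lags, $p^{-1}\sum_jw_j\to\tau_\infty^2$. Hence $\sqrt p\,(T_n-ET_n)$ converges in law to $N(0,\tau_\infty^2)$.

Lemma 1 below gives

$$
\sqrt p\,(ET_n-1-n^{-1}a_n-n^{-2}b_n)=O(\sqrt p\,n^{-3})\to0.
$$

Thus $\sqrt p\,(T_n-1-n^{-1}a_n-n^{-2}b_n)$ has the same limit. The limiting distribution function is continuous, so the convergence is uniform, which is (1). ∎

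To state the lemma, fix $j$ and drop it from the auxiliary notation. Index the samples by $g=1,2$, with sizes $n_1=n$ and $n_2=m$, and put

$$
h_g=\frac1{n_g-1},\qquad \beta_g=(1+\epsilon h_g)^{1/2},\qquad
\omega^2=\sum_g\frac{\sigma_{gj}^2}{n_g\beta_g^2}.
$$

Rescale the observations as

$$
Z_i=\frac{X_{ij}-\mu_j}{n\beta_1\omega}\quad(i\le n),\qquad
Z_{n+i}=-\frac{Y_{ij}-\mu_j}{m\beta_2\omega}\quad(i\le m),
$$

and let $I_1,I_2$ be the two index sets. For $i\in I_g$ define

$$
v_g=n_gEZ_i^2,\qquad \kappa_g=n_gEZ_i^3,\qquad q_g=n_g\operatorname{Var}(Z_i^2),\qquad f_g=n_gEZ_i^5.
$$

Finally, set $q=q_1+q_2$, $f=f_1+f_2$ and

$$
K=\sum_g\beta_g\kappa_g,\qquad H=\sum_g\beta_g^2h_gv_g^2,\qquad J=\sum_gh_gv_g\kappa_g.
$$

**Lemma 1.** *Assume equal means, $c\le m/n\le C$, (C.3), and $Et_{nj}^4\le C$. Then, uniformly in $j$,*

$$
Et_{nj}^2=1+n^{-1}c_{nj}+n^{-2}d_{nj}+O(n^{-3}), \tag{A.4}
$$

*where the uniformly bounded coefficients are*

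$$
c_{nj}=n\Big\{2K^2+2H+\epsilon\sum_gh_gv_g\Big\}, \tag{A.5}
$$

$$
d_{nj}=n^2\Big[6q(2K^2+H)-6K(f-6J)+\sum_gh_g\big\{8v_g(h_gv_g^2-q_g)+\epsilon(qv_g-q_g)\big\}\Big]. \tag{A.6}
$$

### Proof 2 (Proof of Lemma 1)

We have $EZ_i=0$, $v_1+v_2=1$, and $E|Z_i|^k=O(n^{-k/2})$ for $k\le7$. Hence $K=O(n^{-1/2})$, $q_g,H=O(n^{-1})$ and $f,J=O(n^{-3/2})$, so the coefficients are bounded.

Define

$$
S=\sum_g\beta_g\sum_{i\in I_g}Z_i,\qquad Q_g=\sum_{i\in I_g}Z_i^2,\qquad
W_g=h_g\sum_{\substack{i,k\in I_g\\ i\ne k}}Z_iZ_k,
$$

$$
V_g=Q_g-W_g=n_gh_g\sum_{i\in I_g}(Z_i-\overline Z_g)^2,
$$

where $\overline Z_g$ is the mean over $I_g$. Let $Q,W,V$ be the sums over $g$. Then $t_{nj}^2=S^2/V$ when $V>0$. Also $0\le V\le2Q$, and so $|W|\le Q$.

**Step 1: the tilted law.** For $0\le u\le\sqrt n$, let $L(u)=Ee^{-uQ}$, and let $E_u$ denote expectation under the density $e^{-uQ}/L(u)$. This density factorizes, so the $Z_i$ remain independent, and identically distributed within each sample. Write $O_u(n^{-a})$ for a quantity bounded by $C(1+u)^Cn^{-a}$ on this range of $u$.

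For $i\in I_g$, Taylor's formula for $e^{-x}$ on $x\ge0$ gives

$$
\begin{aligned}
Ee^{-uZ_i^2}&=1-uEZ_i^2+\tfrac12u^2EZ_i^4+O(u^3n^{-3}),\\
n_gE(Z_ie^{-uZ_i^2})&=-u\kappa_g+\tfrac12u^2f_g+O(u^3n^{-5/2}),\\
n_gE(Z_i^2e^{-uZ_i^2})&=v_g-un_gEZ_i^4+O(u^2n^{-2}).
\end{aligned}
$$

The first expression is at least $1/2$ for large $n$. Summing its logarithm over $i$ gives $\log L(u)=-u+qu^2/2+O(u^3n^{-2})$. The last two terms are bounded for $u\le\sqrt n$, so

$$
L(u)\le Ce^{-u},\qquad L(u)=e^{-u}\{1+qu^2/2+O_u(n^{-2})\}. \tag{A.7}
$$

Dividing the second and third expressions by the first gives

$$
\begin{aligned}
n_gE_uZ_i&=-u\kappa_g+u^2(f_g/2-h_gv_g\kappa_g)+O_u(n^{-5/2}),\\
n_gE_uZ_i^2&=v_g-uq_g+O_u(n^{-2}).
\end{aligned} \tag{A.8}
$$

Moreover $E_u|Z_i|^k\le2E|Z_i|^k$. Together with (A.8), this shows that for $1\le k\le6$ the sum $\sum_i|E_uZ_i^k|$ is $O_u(1)$, and is $O_u(n^{-1/2})$ when $k$ is odd. Grouping terms by which indices coincide, and using independence, gives the following rule.

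> *Counting rule.* Consider a sum over $(i_1,\dots,i_d)$ of the products $Z_{i_1}\cdots Z_{i_d}$, with $d$ fixed, coefficients $O(n^{-a})$, and no index occurring more than six times. The terms in which at least $b$ distinct indices have odd multiplicity contribute $O_u(n^{-a-b/2})$ to its $E_u$-expectation.

Taking $u=b=0$ gives $EW^6=O(n^{-6})$ and $ES^6=O(1)$.

**Step 2: removing the denominator.** Put $\Pi_u=1+uW+u^2W^2/2$. For $Q>0$,

$$
V\int_0^\infty e^{-uQ}\Pi_u\,du=(Q-W)\Big(\frac1Q+\frac W{Q^2}+\frac{W^2}{Q^3}\Big)=1-\Big(\frac WQ\Big)^3.
$$

Since $|\Pi_u|\le4e^{uQ/2}$ and $V\le2Q$, the range $u>\sqrt n$ contributes at most $16e^{-\sqrt nQ/2}$ in absolute value. Also $|W/Q|^3$ is at most $8|W|^3$ when $Q\ge1/2$, and at most $1$ otherwise. Therefore

$$
\Big|1-V\int_0^{\sqrt n}e^{-uQ}\Pi_u\,du\Big|\le B:=8|W|^3+17e^{\sqrt n(1-2Q)/4}, \tag{A.9}
$$

which also holds when $Q=0$. By Step 1,

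$$
EB^2\le C\{EW^6+e^{\sqrt n/2}L(\sqrt n)\}=O(n^{-6}).
$$

Let $F=S^2-V$, which equals $(t_{nj}^2-1)V$ when $V>0$. Multiply (A.9) by $|t_{nj}^2-1|$ and take expectations. The Cauchy–Schwarz inequality and Fubini's theorem give

$$
Et_{nj}^2-1=\int_0^{\sqrt n}L(u)\,E_u(F\Pi_u)\,du+O(n^{-3}). \tag{A.10}
$$

The event $V=0$ does not affect this. It forces $B\ge1$, so its probability is $O(n^{-6})$. On it, $F$ and $(t_{nj}^2-1)V$ differ by $S^2$. As $e^{-uQ}|\Pi_u|\le1$, the resulting error is at most $\sqrt n\,\|S\|_6^2\,P(V=0)^{2/3}=O(n^{-7/2})$.

**Step 3: three expectations.** Write $F=U+R$, where

$$
U=S^2-\sum_g\beta_g^2V_g=\sum_{i\ne k}A_{ik}Z_iZ_k,\qquad R=\epsilon\sum_gh_gV_g.
$$

Here $A_{ik}=\beta_g^2n_gh_g$ within sample $g$ and $A_{ik}=\beta_1\beta_2$ across samples. In both cases $A_{ik}=1+O(n^{-1})$.

*The expectation of $F$.* Unbiasedness of the sample variance gives $E_uV_g=n_g\operatorname{Var}_u(Z_i)$ for $i\in I_g$. Hence $E_uU=(E_uS)^2$. By (A.8),

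$$
E_uS=-uK+u^2(f/2-J)+O_u(n^{-5/2}),\qquad E_uV_g=v_g-uq_g+O_u(n^{-2}).
$$

It follows that

$$
E_uF=u^2K^2-u^3K(f-2J)+\epsilon\sum_gh_g(v_g-uq_g)+O_u(n^{-3}). \tag{A.11}
$$

In the other two expectations, $R$ contributes only $O_u(n^{-3})$, by the counting rule. Indeed, $RW^2$ and $h_gW_gW$ have coefficients $O(n^{-3})$. The remaining product $h_gQ_gW$ has coefficients $O(n^{-2})$ and two indices of odd multiplicity in every term.

*The expectation of $FW$.* A term of $UW$ involves two pairs of indices. Disjoint pairs contribute $O_u(n^{-3})$ by the counting rule. Coinciding pairs contribute

$$
2\sum_g\beta_g^2h_g\{v_g-uq_g+O_u(n^{-2})\}^2.
$$

Pairs sharing exactly one index contribute

$$
4\sum_gh_g\sum_{i\in I_g}E_uZ_i^2\sum_{l\in I_g\setminus\{i\}}E_uZ_l\sum_{k\ne i,l}A_{ik}E_uZ_k.
$$

By (A.8), the sums over $k$, $l$ and $i$ are respectively $-uK+O_u(n^{-3/2})$, $-u\kappa_g+O_u(n^{-3/2})$ and $v_g+O_u(n^{-1})$. Thus

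$$
E_u(FW)=2H-4u\sum_gh_gv_gq_g+4u^2KJ+O_u(n^{-3}). \tag{A.12}
$$

*The expectation of $FW^2$.* The coefficients of $UW^2$ are $O(n^{-2})$. A term with one index of odd multiplicity has at least two, so all such terms contribute $O_u(n^{-3})$. In every other term the three pairs form a triangle, and the two pairs from $W$ force it to lie in one sample. Sample $g$ has $8n_g(n_g-1)(n_g-2)$ such terms, so

$$
E_u(FW^2)=8\sum_gh_g^2v_g^3+O_u(n^{-3}). \tag{A.13}
$$

**Step 4: integration.** Combining (A.11)–(A.13),

$$
\begin{aligned}
E_u(F\Pi_u)={}&\Big[u^2K^2+2uH+\epsilon\sum_gh_gv_g\Big]\\
&+\Big[-u^3K(f-6J)+\sum_gh_g\{4u^2v_g(h_gv_g^2-q_g)-\epsilon uq_g\}\Big]+O_u(n^{-3}).
\end{aligned}
$$

The two brackets are $O_u(n^{-1})$ and $O_u(n^{-2})$. Insert this expression and (A.7) into (A.10), and use $\int_0^{\sqrt n}u^ke^{-u}\,du=k!+O(n^{-3})$.

Against $e^{-u}$, the first bracket integrates to $n^{-1}c_{nj}$. Its product with $qu^2/2$ integrates to $q(12K^2+6H+\epsilon\sum_gh_gv_g)$. Adding the integral of the second bracket to this last quantity gives $n^{-2}d_{nj}$. Every remaining term is $e^{-u}O_u(n^{-3})$ and integrates to $O(n^{-3})$. This proves (A.4). ∎
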